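# Semipositive Existential Rules with Finite Chase: Growth Rates and a Sharp Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

If the Skolem chase of a set of existential rules is finite on every database, then it has polynomial size and terms of bounded height. We ask which growth rates become possible when rules may use inequalities and negated database atoms, and the chase is required to be finite only on the databases that respect finitely many negative constraints over the database schema. We prove that there is a gap. Let $w\ge2$ bound the number of variables in each negated atom and each constraint, and consider the worst case over such databases with $n$ elements. Either the height is bounded, the size is $\Theta(n^k)$ for an integer $k$, and the rules have a weakly acyclic equivalent; or the size is $n^{\Omega((\log n)^{1/(w-1)})}$ and the height is $\Omega(\log\log n)$. For $w=1$ the thresholds are $n^{\Omega(n)}$ and $\Omega(\log n)$. These thresholds are attained for every $w$. Above the size threshold, every nondecreasing time-constructible rate occurs up to a polynomial.

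## Introduction

The Skolem chase answers queries under existential rules by completing a database with functional terms. For rules without negation, its termination has strong consequences. Marnette (2009) showed that one *critical database* simulates all others, so a chase that is always finite has polynomial size. Zhang, Zhang, and You (2015) classified rule ontologies by the height of their terms. They showed that finite chase coincides with bounded height, and that these ontologies can be rewritten into weakly acyclic ones.

To capture polynomial time on ordered databases, the same authors turned to *semipositive* rules, which may negate database atoms. Their Remark 4 states, without a detailed proof, that the critical database technique extends to such rules, so that finite chase still implies polynomial-time computability. Example 1 below shows that it does not. The technique also fails under *negative constraints*, a standard component of rule ontologies (Calì, Gottlob, and Lukasiewicz 2012), because the critical database violates them.

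This raises a question that has no counterpart for plain rules. If the chase is always finite but its height is unbounded, how slowly can it grow? For instance, can it have polynomial size, or size $n^{\log\log n}$?

Earlier work shows that fast growth is possible. The closest concerns ILOG, a rule language with Skolem terms (Hull and Yoshikawa 1990). Cabibbo (1998) obtained expressive completeness results for its fragments with inequality and input negation by generating enumerations of the domain. Example 1 adapts that idea. For the *standard* chase, terminating rule sets go far beyond polynomial time even without negation (Krötzsch, Marx, and Rudolph 2019; Bourgaux et al. 2021; Hanisch and Krötzsch 2024). In the other direction, Calautti, Gottlob, and Pieris (2022) bound the size of a finite Skolem chase for guarded rules. To our knowledge, it has not been asked which rates are impossible once the critical database is lost.

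Say that an ontology has *rank* $w$ if each negated atom and each constraint has at most $w$ variables. Both may mention only database relations. Put

$$\kappa_1(n)=n,\qquad \kappa_w(n)=(\log n)^{1/(w-1)}\quad(w\ge2).$$

We obtain the following results on worst-case growth.

1. An ontology of rank $w$ with finite chase is either bounded, with chase size $\Theta(n^k)$ for an integer $k$, or has chase size $n^{\Omega(\kappa_w(n))}$ and height $\Omega(\log\kappa_w(n))$. In particular, polynomial size is equivalent to boundedness, and it implies a weakly acyclic rewriting.

2. For every $w$, a single ontology of rank $w$ attains both thresholds. Every nondecreasing time-constructible rate above the size threshold is attained up to a polynomial, by an ontology that no rewriting improves by more than a polynomial.

3. Having finite chase is $\Pi^0_2$-complete, already at rank 1, whereas having a chase of polynomial size is $\Sigma^0_1$-complete.

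Our substitute for the critical database comes from the theory of restricted homomorphism dualities (Nešetřil and Ossona de Mendez 2006; 2008). We show that a derivation handling at most $K$ database elements at a time can be reproduced, without violating the constraints, on a database with $K\cdot2^{O(K^{w-1})}$ elements.

After the preliminaries, we define growth rates and prove the gap. We then treat sharpness, expressiveness and membership. Two proofs are deferred to the appendix.

## Preliminaries

**Rules and Ontologies.** A *database* is a finite set of facts over constants. Fix a *database schema* $\mathcal D$ and a disjoint *query schema* $\mathcal Q$. A *rule* has the form

$$\varphi(\boldsymbol x,\boldsymbol y)\to\exists\boldsymbol z\,\psi(\boldsymbol x,\boldsymbol z).$$

The body $\varphi$ is a possibly empty conjunction of atoms, negated $\mathcal D$-atoms and inequalities. Each of its variables occurs in one of its positive atoms. The head $\psi$ is a conjunction of atoms without symbols from $\mathcal D$. The *frontier* $\boldsymbol x$ consists of the variables shared by body and head. A *constraint* is a Boolean conjunctive query over $\mathcal D$, without negation or inequality, read as a forbidden pattern. Rules and constraints may contain constants.

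An *ontology* $O=(\Sigma,\Gamma,\mathcal D,\mathcal Q)$ has a finite set $\Sigma$ of rules and a finite set $\Gamma$ of constraints. A $\mathcal D$-database is *legal* if no query of $\Gamma$ holds in it. The ontology has *rank* $w\ge1$ if each negated atom and each constraint contains at most $w$ distinct variables. Inequalities do not affect the rank.

**Skolem Chase.** Replace each existential variable $z$ by a term $\mathsf f_z(\boldsymbol x)$ over the frontier. Ground functional terms are called *nulls*. The set $\mathsf{chase}(D,\Sigma)$ is obtained by closing $D$, in stages, under the resulting rules. Here $\neg\alpha$ holds if $\alpha\notin D$, and an inequality holds if its two terms differ syntactically. We say that $O$ has *finite chase* if this set is finite for every legal $D$.

Constants have height $0$, and the height of $\mathsf f(\boldsymbol t)$ is one more than the largest height in $\boldsymbol t$, with $\max\emptyset=0$. The height of a fact, or of a set of facts, is the largest height of its terms.

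Two ontologies with the same $\Gamma,\mathcal D,\mathcal Q$ are *equivalent* if, on every legal database, the $\mathcal Q$-parts of their chases map into each other by homomorphisms fixing all constants.

We use weak acyclicity (Fagin et al. 2005), ignoring negated atoms and inequalities. Each body position of a frontier variable has an edge to the head positions of that variable, and a *special* edge to the positions of the rule's existential variables. An ontology is *weakly acyclic* if no cycle contains a special edge.

**Elements and Derivations.** Let $C$ be the set of constants in $\Sigma\cup\Gamma$. All other constants are called *elements*. The *support* $\operatorname{supp}(\alpha)$ of a fact is the set of elements in it, including those inside nulls. An *element map* sends elements to elements; it acts on terms and facts, fixing $C$. A *copy* of $\alpha$ is its image under an injective element map. We write $A[Y]$ for the set of facts of $A$ whose support lies in $Y$.

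A *derivation* from $D$ is a finite rooted tree labelled with facts, with two kinds of nodes:

- A *database leaf* is labelled with a fact of $D$.
- A *rule node* carries a ground instance of a Skolemised rule whose negated atoms and inequalities hold. It is labelled with a head atom of this instance, and its children are labelled with the positive body atoms.

The chase consists of the root labels of derivations. The *bag* of a node is the set of elements in its label and its rule instance. The *width* of a derivation is the largest size of a bag.

Logarithms are to base 2. Asymptotic bounds hold for all sufficiently large $n$, with constants depending on the ontology. In examples, $\mathsf e,\mathsf0,\mathsf1$ denote three distinct nulls. Formally, each is created by a rule $\to\exists z\,\mathsf Z(z)$ with its own symbol $\mathsf Z$, and is retrieved by an extra body atom.

## Growth Rates

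**Definition 1.** Let $\mathrm{size}_O(n)$ and $\mathrm{ht}_O(n)$ be the largest cardinality and the largest height of $\mathsf{chase}(D,\Sigma)$ over the legal databases $D$ with at most $n$ elements. By convention $\mathrm{size}_O(n)\ge1$. The ontology $O$ is *bounded* if $\mathrm{ht}_O$ is bounded by a constant.

The weakly acyclic rewriting of Zhang, Zhang, and You extends to our setting if boundedness is assumed. The appendix gives a short proof.

**Proposition 1.** *Every bounded ontology is equivalent to a weakly acyclic one.*

However, boundedness no longer follows from finite chase.

**Example 1.** Let $\mathcal D=\{\mathsf E\}$, $\mathcal Q=\{\mathsf{Cons}\}$ and $\Gamma=\emptyset$, and take the following rules of rank 1:

$$\begin{aligned}
\mathsf E(x,y)&\to\mathsf{New}(x,\mathsf e)\\
\mathsf{New}(x,u)&\to\exists v\,\mathsf{Cons}(x,u,v)\\
\mathsf{New}(y,u)\wedge\mathsf{Cons}(x,u,v)\wedge\mathsf E(x,y)\wedge\neg\mathsf E(y,y)&\to\mathsf{New}(y,v).
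\end{aligned}$$

The nulls represent lists, and $\mathsf e$ is the empty list. The last body forces $x\ne y$. By induction, $\mathsf{New}(y,u)$ implies that $y$ does not occur in $u$. So all lists are free of repetitions, and the chase is finite, of size $n^{O(n)}$.

On the complete loop-free digraph with $n\ge2$ elements, all repetition-free lists are generated. An endomorphism of the $\mathsf{Cons}$-facts sends a path of length $n$ to a path with the same labels, so it fixes each of the $n!$ full lists. Every homomorphically equivalent instance therefore has at least $n!$ facts, and none can be computed in polynomial time. Adding an order to the database changes nothing. The same behaviour results if we delete $\neg\mathsf E(y,y)$ and add the constraint $\exists y\,\mathsf E(y,y)$. □

*Remark 1.* The claim in Remark 4 of Zhang, Zhang, and You does hold if all negated symbols are unary and there are no inequalities or constraints. Identifying elements with the same unary facts then maps each chase, preserving heights, into the chase of a database with at most $2^{|\mathcal D|}$ elements.

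## The Gap

This section proves our main result.

**Theorem 2.** *Let $O$ be an ontology of rank $w$ with finite chase. Exactly one of the following holds.*

1. *$O$ is bounded and equivalent to a weakly acyclic ontology, and $\mathrm{size}_O(n)=\Theta(n^k)$ for an integer $k\ge0$.*
2. *$\mathrm{size}_O(n)\ge n^{\Omega(\kappa_w(n))}$ and $\mathrm{ht}_O(n)=\Omega(\log\kappa_w(n))$.*

The two cases correspond to bounded and unbounded supports. A fact with large support should have many copies in some chase. The difficulty is that its derivation may use an enormous database, and identifying elements of that database can falsify a negated atom or violate a constraint. We first show how to identify elements safely.

**Small Foldings.** Let $V$ be a finite set of elements. A database is *on* $V$ if all its elements lie in $V$. A *$K$-decomposition* of it is a rooted tree whose nodes carry subsets of $V$ of size at most $K$, again called bags. The support of each fact must lie in a bag, and the nodes containing any given $v\in V$ must form a nonempty connected set.

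**Definition 2.** Let $A$ be a database on $V$. An element map $\rho$ with domain $V$ is a *$w$-folding* of $A$ if, for every set $Y$ of at most $w$ elements, some element map sends $\rho(A)[Y]$ into $A$. The *order* of $\rho$ is $|\rho(V)|$.

Thus a $w$-folding creates no new pattern on $w$ elements.

**Proposition 3.** *From a schema, the set $C$ and $w$, one can compute a constant $c_0$ with the following property. Every database over this schema with a $K$-decomposition, $K\ge1$, has a $w$-folding of order at most $K\cdot2^{c_0K^{w-1}}$ that is injective on each bag.*

The proof, in the appendix, applies the truncated power construction of Nešetřil and Ossona de Mendez twice. The first application gives a constant bound when $K=w$. The second reduces general $K$ to that case and yields the exponent $w-1$.

**Replicating a Derivation.** The next proposition takes the place of the critical database. It does not assume finite chase.

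**Proposition 4.** *From an ontology $O$ of rank $w$ one can compute an integer $c\ge1$ with the following property. Suppose that $\alpha$ has a derivation of width at most $K$ from a legal database, where $K\ge1$. Then, for every integer $t\ge K$, there is a legal database $G$ with at most $t\cdot2^{cK^{w-1}}$ elements whose chase contains at least $(t-K+1)^{|\operatorname{supp}(\alpha)|}$ copies of $\alpha$.*

*Proof.* Let $D$ be the given legal database.

*Step 1: unfolding.* We use the standard unfolding of Datalog derivations; see Feder and Vardi (1998). For each element $a$, consider the nodes whose bags contain $a$. In each connected component of this set, replace $a$ by a fresh element. Let $V$ be the set of fresh elements, and let $p$ send each of them back to its original.

The elements in a child's label belong to the bags of both the child and its parent. So, after the replacement, the child's label is still the corresponding body atom of the parent. The new root label $\alpha'$ is a copy of $\alpha$.

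Let $P$ be the set of new labels of database leaves. Let $N$ be the set of null-free facts that occur negated in the new rule instances. Then

$$p(P)\subseteq D,\qquad p(N)\cap D=\emptyset.$$

In particular $P\cap N=\emptyset$. Each fact in $N$ has at most $w$ elements in its support.

Suppose that $G$ is a $\mathcal D$-database and that $\pi$ is an element map on $V$ satisfying

$$\pi\text{ is injective on each bag},\qquad\pi(P)\subseteq G,\qquad\pi(N)\cap G=\emptyset.\tag{1}$$

Applying $\pi$ to the tree then gives a derivation of $\pi(\alpha')$ from $G$. Indeed, injectivity preserves inequalities, and a negated atom containing a null holds over every database.

*Step 2: constructing $G$.* Introduce a symbol $\overline{\mathsf R}$ for each $\mathsf R\in\mathcal D$, and put

$$A=P\cup\{\overline{\mathsf R}(\boldsymbol a):\mathsf R(\boldsymbol a)\in N\}.$$

The new bags form a $K$-decomposition of $A$. Choose a colouring $\chi:V\to\{1,\dots,K\}$ that is injective on each bag. It can be built from the root down, since the previously coloured elements of a bag all lie in its parent's bag.

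If $w\ge2$, let $\rho$ be the folding from Proposition 3. If $w=1$, let $\rho(v)$ be the set of facts of $A$ with support $\{v\}$, with $v$ replaced by a fixed placeholder. In both cases $\rho$ takes at most $2^{cK^{w-1}}$ values, for a suitable computable $c$.

For each injection $\sigma:\{1,\dots,K\}\to\{1,\dots,t\}$, define

$$\pi_\sigma(v)=\bigl(\rho(v),\,\sigma(\chi(v))\bigr),$$

regarding these pairs as elements. Each $\pi_\sigma$ is injective on bags. Let $B=\bigcup_\sigma\pi_\sigma(A)$, and let $G$ be the $\mathcal D$-part of $B$. Then $G$ has at most $t\cdot2^{cK^{w-1}}$ elements.

**Claim 1.** *If $|Y|\le w$, some element map sends $B[Y]$ into $A$.*

We may assume that $Y$ consists of pairs as above. For $w\ge2$, projection to the first coordinate sends $B[Y]$ into $\rho(A)[Y']$ for some $Y'$ with $|Y'|\le w$, and $\rho$ is a $w$-folding.

For $w=1$, the case $Y=\emptyset$ is trivial, so let $Y=\{(\rho(v),j)\}$. Suppose that $\beta\in A$ and $\pi_\sigma(\beta)\in B[Y]$. Since $\pi_\sigma$ is injective on the support of $\beta$, that support is empty or is $\{v'\}$ with $\rho(v')=\rho(v)$. Hence $(\rho(v),j)\mapsto v$ sends $\pi_\sigma(\beta)$ into $A$. This proves the claim.

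*Step 3: verification.* A match of a constraint in $G$ involves at most $w$ elements. Claim 1 would move it into $P$, and $p$ would move it into $D$. So $G$ is legal.

Suppose that $\pi_\sigma(\beta)\in G$ for some $\beta\in N$. Then $B$ contains this fact together with its barred version, on at most $w$ elements. Claim 1 gives $P\cap N\ne\emptyset$, a contradiction. Thus every $\pi_\sigma$ satisfies (1), and every $\pi_\sigma(\alpha')$ lies in the chase of $G$.

Finally, the $s=|\operatorname{supp}(\alpha)|\le K$ elements of $\alpha'$ have distinct colours. Different restrictions of $\sigma$ to these colours give different copies of $\alpha$. There are $t(t-1)\cdots(t-s+1)\ge(t-K+1)^s$ such restrictions. □

**From Supports to Growth.** Let $b\ge2$ bound the number of positive atoms in a body, and also the arities of all relation and Skolem symbols. We use two observations.

(a) If all labels of a derivation other than its root label have supports of size at most $k$, where $k\ge1$, then its width is at most $bk$. This is because a database leaf has at most $b$ elements, and the bag of a rule node is the union of the supports of its children.

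(b) A fact of height at most $d$ has a support of size at most $b^{d+1}$.

*Proof of Theorem 2.* The two cases exclude each other. Let $k^*$ be the supremum of the support sizes of all facts in chases of legal databases. If there are no such facts, case 1 is immediate.

Suppose that $k^*$ is finite, and put $K=b\max(k^*,1)$. By (a), every derivation from a legal database has width at most $K$. By Proposition 4 with $t=K$, every derivable fact has a copy in the chase of a legal database with at most $K2^{cK^{w-1}}$ elements. Up to renaming, there are finitely many such databases, and each has a finite chase. Hence all derivable facts are copies of finitely many facts. It follows that $O$ is bounded and that $\mathrm{size}_O(n)=O(n^{k^*})$.

For the matching lower bound, apply Proposition 4 to a fact with support of size $k^*$, taking $t=\lfloor n/2^{cK^{w-1}}\rfloor$. Proposition 1 completes case 1.

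Now suppose that $k^*$ is infinite, and let $n$ be large. Choose $t$ and $k$ as follows.

- If $w\ge2$, let $t=\lfloor n^{3/4}\rfloor$, and let $k$ be the largest integer with $c(bk)^{w-1}\le\frac14\log n$.
- If $w=1$, let $t=\lfloor n/2^c\rfloor$ and $k=\lfloor t/(2b)\rfloor$.

With $K=bk$, both choices give

$$k=\Theta(\kappa_w(n)),\qquad t\cdot2^{cK^{w-1}}\le n,\qquad t-K+1\ge\sqrt n.$$

The chase of some legal database contains a fact whose support has more than $k$ elements. Take such a fact $\alpha$ at the earliest possible stage of that chase. It has a derivation whose other labels all appear at earlier stages. By (a), this derivation has width at most $K$.

Proposition 4 gives a legal database with at most $n$ elements whose chase contains at least $n^{k/2}$ copies of $\alpha$. By (b), they have height at least $\log_b k-1$. This is case 2. □

## Sharpness and Expressiveness

We now show that the gap cannot be widened, and describe what lies above it.

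**Attaining the Thresholds.**

**Theorem 5.** *For every $w\ge1$ there is an ontology $O_w$ of rank $w$, without constraints or inequalities, that has finite chase and satisfies*

$$\mathrm{size}_{O_w}(n)=n^{\Theta(\kappa_w(n))},\qquad\mathrm{ht}_{O_w}(n)=\Theta(\log\kappa_w(n)).$$

*Proof.* By Theorem 2, it suffices to construct an unbounded ontology that meets the upper bounds. We build tuples by repeated doubling, as in Calì, Gottlob, and Pieris (2010) and Proposition 4 of Zhang, Zhang, and You. Here a further doubling is allowed only when the current tuples certify that the database is large.

Let $\mathsf U\in\mathcal D$ be unary. For every $w$ we use the rules

$$\begin{aligned}
\mathsf U(x)&\to\mathsf{Tree}(\mathsf e,x)\\
\mathsf{Next}(l,l')\wedge\mathsf{Tree}(l,u_0)\wedge\mathsf{Tree}(l,u_1)&\to\exists u\,\mathsf{Pair}(u_0,u_1,u)\wedge\mathsf{Tree}(l',u).
\end{aligned}$$

The relation $\mathsf{Next}$ will be produced by one rule with frontier $l$, so it forms a chain of *levels* $l_0=\mathsf e,l_1,\dots$. If level $d$ exists, its trees correspond bijectively to the tuples of length $2^d$ over $\mathsf U$. Write $u[i]$ for the $i$-th entry of $u$.

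*The case $w=1$.* Add a binary symbol $\mathsf E$ to $\mathcal D$, and add the rules

$$\begin{aligned}
\mathsf U(x)&\to\mathsf{Inj}(x)\\
\mathsf E(x,y)\wedge\neg\mathsf E(y,y)&\to\mathsf{Dis}(x,y)\\
\mathsf{Pair}(u_0,u_1,u)\wedge\mathsf{Pair}(v_0,v_1,v)\wedge\textstyle\bigwedge_{i,j\in\{0,1\}}\mathsf{Dis}(u_i,v_j)&\to\mathsf{Dis}(u,v)\\
\mathsf{Pair}(u_0,u_1,u)\wedge\mathsf{Inj}(u_0)\wedge\mathsf{Inj}(u_1)\wedge\mathsf{Dis}(u_0,u_1)&\to\mathsf{Inj}(u)\\
\mathsf{Tree}(l,u)\wedge\mathsf{Inj}(u)&\to\exists l'\,\mathsf{Next}(l,l').
\end{aligned}$$

By induction, $\mathsf{Dis}(u,v)$ implies that $u$ and $v$ share no entry, and $\mathsf{Inj}(u)$ implies that the entries of $u$ are distinct. So level $d+1$ exists only if $2^d\le n$. On the complete loop-free digraph with all elements in $\mathsf U$, this condition is also sufficient.

The ontology is therefore unbounded. Its terms have height at most $\log n+O(1)$, and there are $n^{O(n)}$ of them. Since arities are fixed, there are $n^{O(n)}$ facts.

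*The case $w\ge2$.* Put $r=w-1$ and $q=2^r$, and add a $w$-ary symbol $\mathsf R$ to $\mathcal D$. A *pattern* of level $d$ is a Boolean array indexed by $\{1,\dots,2^d\}^r$. There are $a_d=2^{2^{rd}}$ such patterns. Halving every coordinate splits a pattern of level $d+1$ into $q$ patterns of level $d$. We list them according to a fixed enumeration $\epsilon_1,\dots,\epsilon_q$ of $\{0,1\}^r$.

The following rules generate the patterns of each existing level and order them lexicographically:

$$\begin{aligned}
&\to\mathsf{Pat}(\mathsf e,\mathsf0)\wedge\mathsf{Pat}(\mathsf e,\mathsf1)\wedge\mathsf{First}(\mathsf0)\wedge\mathsf{Suc}(\mathsf0,\mathsf1)\wedge\mathsf{Last}(\mathsf1)\\
\mathsf{Next}(l,l')\wedge\textstyle\bigwedge_{i\le q}\mathsf{Pat}(l,p_i)&\to\exists p\,\mathsf{Node}(p_1,\dots,p_q,p)\wedge\mathsf{Pat}(l',p)\\
\mathsf{First}(p)\wedge\mathsf{Node}(p,\dots,p,p')&\to\mathsf{First}(p')\\
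\mathsf{Last}(p)\wedge\mathsf{Node}(p,\dots,p,p')&\to\mathsf{Last}(p'),
\end{aligned}$$

together with, for each $1\le i\le q$,

$$\left[\begin{array}{l}
\mathsf{Node}(p_1,\dots,p_{i-1},u,v,\dots,v,p)\\
{}\wedge\mathsf{Node}(p_1,\dots,p_{i-1},u',v',\dots,v',p')\\
{}\wedge\mathsf{Suc}(u,u')\wedge\mathsf{Last}(v)\wedge\mathsf{First}(v')
\end{array}\right]\to\mathsf{Suc}(p,p').$$

A new level is opened when some $r$ tuples are shattered, in the sense that every pattern is realised on them by some element. Below, $\boldsymbol x$ and $\boldsymbol u$ have length $r$, and $\mathsf U(\boldsymbol x,y)$ abbreviates the conjunction of $\mathsf U$ over these variables.

$$\begin{aligned}
\mathsf U(\boldsymbol x,y)\wedge\mathsf R(\boldsymbol x,y)&\to\mathsf{Fit}(\boldsymbol x,\mathsf1,y)\\
\mathsf U(\boldsymbol x,y)\wedge\neg\mathsf R(\boldsymbol x,y)&\to\mathsf{Fit}(\boldsymbol x,\mathsf0,y)\\
\left[\begin{array}{l}
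\bigwedge_{j\le r}\mathsf{Pair}(u_j^0,u_j^1,u_j)\wedge\mathsf{Node}(p_1,\dots,p_q,p)\\
{}\wedge\bigwedge_{i\le q}\mathsf{Fit}(u_1^{\epsilon_i(1)},\dots,u_r^{\epsilon_i(r)},p_i,y)
\end{array}\right]&\to\mathsf{Fit}(\boldsymbol u,p,y)\\
\mathsf{Fit}(\boldsymbol u,p,y)\wedge\mathsf{First}(p)&\to\mathsf{Upto}(\boldsymbol u,p)\\
\mathsf{Upto}(\boldsymbol u,p)\wedge\mathsf{Suc}(p,p')\wedge\mathsf{Fit}(\boldsymbol u,p',y)&\to\mathsf{Upto}(\boldsymbol u,p')\\
\mathsf{Upto}(\boldsymbol u,p)\wedge\mathsf{Last}(p)\wedge\mathsf{Pat}(l,p)&\to\exists l'\,\mathsf{Next}(l,l').
\end{aligned}$$

By induction on levels, $\mathsf{Fit}(\boldsymbol u,p,y)$ holds exactly when $\boldsymbol u$ and $p$ belong to one existing level, $y$ is in $\mathsf U$, and, for all indices,

$$\mathsf R(u_1[i_1],\dots,u_r[i_r],y)\in D\iff p[i_1,\dots,i_r]=1.$$

For fixed $\boldsymbol u$, an element $y$ fits at most one pattern. Consequently,

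$$\text{if }\mathsf{Upto}(\boldsymbol u,p)\text{ holds and }p\text{ is the }j\text{-th pattern of its level, then }j\le n.\tag{2}$$

Level $d+1$ therefore exists only if $a_d\le n$, that is, only if $2^d\le\kappa_w(n)$. For $n\ge2$, each level has at most $n^{2\kappa_w(n)}$ trees and at most $n^q$ patterns. The terms of level $d$ have height at most $d+2$. Both upper bounds follow.

To see that the ontology is unbounded, take elements $y_1,\dots,y_n$, all in $\mathsf U$, and let $d$ be least with $a_d\ge n$. For each $0\le i\le d$, choose $r$ tuples of length $2^i$, using no element twice in the whole selection. This needs $O(\log n)$ elements, so it is possible for large $n$.

Define $\mathsf R$ so that $y_j$ realises the $j$-th pattern of level $i$ on the tuples chosen for that level, for all $j\le\min(n,a_i)$. These requirements concern distinct facts and are therefore compatible. Levels $0,\dots,d$ are then created, and $\mathsf{Upto}$ reaches the $n$-th pattern of level $d$. Since $d$ tends to infinity with $n$, the ontology is unbounded. □

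**Rates above the Gap.** Call a nondecreasing function $g$ *constructible* if some deterministic Turing machine halts on every input $1^n$ and, for large $n$, takes between $g(n)$ and $g(n)^{O(1)}$ steps. This includes all nondecreasing time-constructible functions.

**Theorem 6.** *Let $w\ge1$, and let $g$ be constructible with $g(n)\ge n^{\Omega(\kappa_w(n))}$. There is an ontology $O$ of rank $w$, without constraints or inequalities, that has finite chase and satisfies $\mathrm{size}_O(n)=g(n)^{\Theta(1)}$. Moreover, every ontology $O'$ equivalent to $O$ has $\mathrm{size}_{O'}(n)\ge g(n)$ for large $n$.*

*Proof.* We first count the elements of the database within the threshold size, and then run the machine on the count.

For $w=1$, extend Example 1 by $\mathsf{Cons}(x,u,v)\to\mathsf{Step}(u,v)$. For $w\ge2$, extend $O_w$ by

$$\begin{aligned}
\mathsf{Upto}(\boldsymbol u,p)\wedge\mathsf{First}(p)&\to\mathsf{Step}(\mathsf e,p)\\
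\mathsf{Upto}(\boldsymbol u,p')\wedge\mathsf{Suc}(p,p')&\to\mathsf{Step}(p,p').
\end{aligned}$$

Let $m$ be the length of the longest $\mathsf{Step}$-path from $\mathsf e$. By Example 1 and (2), we always have $m\le n$. For large $n$, the databases constructed above attain $m=n$. Now add

$$\begin{aligned}
&\to\mathsf{Len}(\mathsf e,\mathsf e)\\
\mathsf{Len}(u,x)\wedge\mathsf{Step}(u,v)&\to\exists x'\,\mathsf{Inc}(x,x')\\
\mathsf{Len}(u,x)\wedge\mathsf{Step}(u,v)\wedge\mathsf{Inc}(x,x')&\to\mathsf{Len}(v,x').
\end{aligned}\tag{3}$$

The middle rule has frontier $x$, so $\mathsf{Inc}$ is a single chain of length $m$ starting at $\mathsf e$. Its members are exactly the second arguments of $\mathsf{Len}$. The size so far is $n^{O(\kappa_w(n))}$.

Convert the machine for $g$ into a deterministic two-stack machine. Its input $\iota^j$ is on the first stack, and the symbol $\iota$ is never pushed. Each instruction halts, pushes a symbol, or pops a stack and branches on the result, which may be "empty". Its running time $T$ still satisfies $g(n)\le T(n)\le g(n)^{O(1)}$ for large $n$.

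Let $\mathsf{Conf}_\theta(z,u,v)$ describe state $\theta$ at time $z$ with stacks $u$ and $v$. For all states $\theta$ and stack symbols $a\ne\iota$, add

$$\begin{aligned}
\mathsf{Inc}(x,x')&\to\mathsf{Push}_\iota(x,x')\\
\mathsf{Len}(u,x)&\to\mathsf{Conf}_{\rm start}(\mathsf e,x,\mathsf e)\\
\mathsf{Conf}_\theta(z,u,v)&\to\mathsf{Time}(z)\wedge\mathsf{Stack}(u)\wedge\mathsf{Stack}(v)\\
\mathsf{Time}(z)&\to\exists z'\,\mathsf{Tick}(z,z')\\
\mathsf{Stack}(u)&\to\exists u'\,\mathsf{Push}_a(u,u').
\end{aligned}$$

A transition from $\theta$ to $\theta'$ that pushes $a$ on the first stack, pops $a$ from it (possibly $a=\iota$), or finds it empty is expressed, respectively, by

$$\begin{aligned}
\mathsf{Conf}_\theta(z,u,v)\wedge\mathsf{Push}_a(u,u')\wedge\mathsf{Tick}(z,z')&\to\mathsf{Conf}_{\theta'}(z',u',v)\\
\mathsf{Conf}_\theta(z,u,v)\wedge\mathsf{Push}_a(u',u)\wedge\mathsf{Tick}(z,z')&\to\mathsf{Conf}_{\theta'}(z',u',v)\\
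\mathsf{Conf}_\theta(z,\mathsf e,v)\wedge\mathsf{Tick}(z,z')&\to\mathsf{Conf}_{\theta'}(z',\mathsf e,v).
\end{aligned}$$

The second stack is treated symmetrically.

Each time and each stack content is represented by a unique term. The $\mathsf{Conf}$-facts are thus exactly the time-stamped configurations of the runs on $\iota^0,\dots,\iota^m$. The machine rules add $O(\sum_{j\le n}(T(j)+1))$ facts. By the assumptions on $g$, the total size is $g(n)^{O(1)}$.

Finally, set $\mathcal Q=\{\mathsf{Tick}\}$. When $m=n$, the $\mathcal Q$-part of the chase is a directed path with at least $T(n)$ edges. Any homomorphically equivalent instance is acyclic and contains a walk of that length. It therefore has at least $T(n)\ge g(n)$ facts. This gives the lower bound for both $O$ and $O'$. □

For example, a finite chase of size $2^{\Theta(n)}$ is possible at rank 2 but not at rank 1. Size $n^{\Theta(\sqrt{\log n})}$ is possible at rank 3 but not at rank 2. Size $n^{\Theta(\log\log n)}$ is impossible at every rank.

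*Remark 2.* Theorems 5 and 6 also hold with one constraint in place of negation. For $w=1$, delete $\neg\mathsf E(y,y)$ and forbid loops. For $w\ge2$, replace $\neg\mathsf R$ by a new database symbol $\overline{\mathsf R}$, and forbid $\mathsf R(\boldsymbol x,y)\wedge\overline{\mathsf R}(\boldsymbol x,y)$. On legal databases an element still fits at most one pattern, which is all the upper bounds need. For the lower bounds, interpret $\overline{\mathsf R}$ as the complement of $\mathsf R$.

*Remark 3.* Theorem 2 fails if constraints may mention derived relations, or if only ordered databases are admitted. Take the rules (3) together with $\mathsf E(x,y)\to\mathsf{Step}(\mathsf e,x)\wedge\mathsf{Step}(x,y)$. On acyclic digraphs the chase has size $O(n^2)$ and unbounded height. Acyclicity can be imposed by a constraint on the transitive closure of $\mathsf E$, and it is automatic when $\mathsf E$ is the successor relation of an order.

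**Membership.** Without negation, inequalities and constraints, finite chase and polynomial size are the same property, and it is $\Sigma^0_1$-complete (Marnette 2009; Gogacz and Marcinkowski 2014). In our setting the two properties separate.

**Proposition 7.** *Given $O$ and $d$, it is decidable whether $\mathrm{ht}_O(n)\le d$ for all $n$. The set of ontologies with polynomially bounded $\mathrm{size}_O$ is $\Sigma^0_1$-complete, and the set of ontologies with finite chase is $\Pi^0_2$-complete. Both hardness results hold at rank 1 without constraints or inequalities.*

*Proof.* Suppose that the chase of a legal database exceeds height $d$. By (a) and (b), an earliest fact of height greater than $d$ has a derivation of width at most $K=b^{d+2}$. By Proposition 4, height $d$ is then exceeded on a legal database with at most $K2^{cK^{w-1}}$ elements. On each of these finitely many databases, up to renaming, run the chase until it stops or exceeds height $d$. One of the two must happen, which proves decidability.

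Polynomial size and boundedness each imply finite chase, so they are equivalent by Theorem 2. Searching for $d$ places this property in $\Sigma^0_1$. For hardness, take the machine rules from Theorem 6 for an arbitrary machine, omit the counting rules, and start from $\to\mathsf{Conf}_{\rm start}(\mathsf e,\mathsf e,\mathsf e)$. The result is bounded exactly when the machine halts on the empty input.

Finite chase says that, for every legal database, some stage is a fixed point. This is a $\Pi^0_2$ condition. For hardness, apply the full construction of Theorem 6, with $w=1$, to an arbitrary machine. The result has finite chase exactly when the machine halts on every unary input. □

## Concluding Remarks

With negation or negative constraints on the database relations, a finite Skolem chase need not have bounded height. The property that corresponds to boundedness is polynomial size, and a chase that exceeds it must jump to at least $n^{\Omega(\kappa_w(n))}$. This threshold is exact for each rank, but it need not be exact for each set of constraints. For instance, for negation-free rules over digraphs with a forbidden directed triangle, Theorem 2 gives $n^{\Omega(\sqrt{\log n})}$, and we do not know whether this is attained. Determining the threshold from the shape of the constraints remains open.

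# Appendix: Detailed Proofs

## Proof of Proposition 1

Let $d$ bound all heights. First split every rule $\varphi\to\exists\boldsymbol z\,\psi$ into $\varphi\to\mathsf F(\boldsymbol x)$ and $\mathsf F(\boldsymbol x)\to\exists\boldsymbol z\,\psi$, where $\mathsf F$ is fresh and $\boldsymbol x$ is the frontier. This changes neither the terms nor the facts over the original symbols.

For each symbol $\mathsf R\notin\mathcal D$ of arity $a$ and each $\boldsymbol h\in\{0,\dots,d\}^a$, introduce a symbol $\mathsf R^{\boldsymbol h}$. For each rule, consider all assignments of heights in $\{0,\dots,d\}$ to its terms such that

- constants, and variables in positive $\mathcal D$-atoms, receive $0$;
- existential variables receive one more than the largest height in the frontier.

Replace the rule by one version for each assignment, annotating every atom outside $\mathcal D$ with the heights of its arguments. Finally, add $\mathsf R^{\boldsymbol h}(\boldsymbol x)\to\mathsf R(\boldsymbol x)$ for all $\mathsf R\in\mathcal Q$ and all $\boldsymbol h$.

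Because of the splitting, the version of an existential rule is determined by the heights of its frontier. Hence every null of the old chase has exactly one counterpart in the new chase. Induction on derivations, in both directions, shows that the annotated facts correspond exactly to the old facts, annotated with their true heights. The correspondence on terms is bijective and fixes constants, so it respects inequalities and negated atoms. The two $\mathcal Q$-parts are therefore isomorphic on every legal database.

Give the $i$-th position of $\mathsf R^{\boldsymbol h}$ the value $h_i$. Give the positions of $\mathcal D$ the value $0$, and those of $\mathcal Q$ the value $d+1$. No edge decreases this value, and every special edge increases it. So the new ontology is weakly acyclic. □

## Proof of Proposition 3

Fix the schema, $C$ and $w$. In this proof, a *constant* bound is one computable from these data, and *folding* means $w$-folding.

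We use one external result. A graph has *tree-depth* at most $w$ if its vertices can be arranged in a rooted forest, with at most $w$ nodes on each branch, so that the ends of every edge lie on a common branch.

> Every graph of treewidth at most $w-1$ has a vertex colouring with at most $\binom{2w-1}{w-1}$ colours in which any $w$ or fewer colour classes induce a graph of tree-depth at most $w$.

The existence of such colourings with boundedly many colours is due to Nešetřil and Ossona de Mendez (2006). The explicit number is the bound for centered colourings of Pilipczuk and Siebertz (2019).

Claims 2 and 3 adapt two graph arguments of Nešetřil and Ossona de Mendez to databases with constants: their truncated power construction (2008) and their finiteness lemma for tree-depth (2006).

**Claim 2.** *Let $A$ be a database on $V$, and let $\chi$ colour $V$ with $M$ colours. Suppose that, for each set $I$ of at most $w$ colours, the database $A_I=A[\chi^{-1}(I)]$ on $\chi^{-1}(I)$ has a folding $\rho_I$ of order at most $f$, where $f\ge1$. Then $A$ has a folding of order at most $Mf^{M^{w-1}}$ that separates elements of different colours.*

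*Proof.* Let $\rho$ identify $v$ and $v'$ exactly when $\chi(v)=\chi(v')$ and $\rho_I(v)=\rho_I(v')$ for every $I$ containing this colour. A given colour belongs to at most $M^{w-1}$ sets $I$, which gives the bound on the order.

Let $|Y|\le w$. We may assume that $Y\subseteq\rho(V)$. Every member of $Y$ has a well-defined colour; let $I$ be the set of these colours. Then $\eta(\rho(v))=\rho_I(v)$ defines an element map on $Y$.

Each fact of $\rho(A)[Y]$ has the form $\rho(\beta)$ with $\beta\in A_I$, and $\eta$ sends it to $\rho_I(\beta)$. So $\eta$ maps $\rho(A)[Y]$ into $\rho_I(A_I)[\eta(Y)]$. Since $\rho_I$ is a folding, the latter maps into $A_I\subseteq A$. □

**Claim 3.** *Let $A$ be a database on the nodes of a rooted forest with at most $w$ nodes on each branch, and suppose that every support lies on a branch. Then $A$ has a folding whose order is bounded by a constant.*

*Proof.* The *label* of a node $v$ is the set of facts whose support has $v$ as its deepest node, with every element replaced by a placeholder for its depth. The *type* of $v$ consists of its label and the set of types of its children. As the depth is at most $w$, the number of possible types is bounded by a constant.

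Let $\rho$ identify two nodes exactly when the sequences of types on their paths from a root agree. Its order is bounded by a constant.

For each occurring sequence, choose a node that has this sequence, proceeding by increasing length. If the sequence has length greater than one, choose a child of the node chosen for its longest proper prefix. This is possible because nodes of equal type have the same set of child types. Let $\eta$ send $\rho(v)$ to the node chosen for the sequence of $v$.

The map $\eta\circ\rho$ preserves depths, parents and labels. It therefore sends each fact of $A$ to a fact of $A$. Thus $\eta$ maps all of $\rho(A)$ into $A$. □

**Claim 4.** *There is a constant $f\ge1$ such that every database with a $w$-decomposition has a folding of order at most $f$.*

*Proof.* Join two elements when they occur in a common fact. The resulting graph has treewidth at most $w-1$, so we may colour it by the quoted result. For any set $I$ of at most $w$ colours, the induced graph has tree-depth at most $w$. The supports of facts in $A_I$ are cliques, so each lies on a branch of the corresponding forest. Claim 3 applies to every $A_I$. Claim 2, with a constant number of colours, then gives the result. □

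Now let $A$ have a $K$-decomposition. Colour its elements from the root down with $K$ colours, injectively on each bag. For a set $I$ of at most $w$ colours, each bag contains at most $w$ elements with colours in $I$. Restricting the bags to these elements gives a $w$-decomposition of $A_I$.

By Claim 4, each $A_I$ has a folding of order at most $f$, where $f$ does not depend on $K$. By Claim 2, $A$ has a folding of order at most $Kf^{K^{w-1}}$ that separates colours. This folding is injective on each bag, and the proposition follows with $c_0=\lceil\log f\rceil$. □
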